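# EXACT BERRY CURVATURE CORRELATIONS AT THE SOFT EDGE OF THE SPECTRUM OF THE GAUSSIAN UNITARY ENSEMBLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Gaussian family of GUE matrices, we express the two-point function of the Berry curvature of any two levels through joint moments, of degree at most four, of the two eigenvalues. The identity is exact for every matrix size $N$. For levels of fixed rank at the soft edge it has a scaling limit determined by the extended Airy kernel. We deduce that the Chern numbers of these levels, over a fixed smooth closed semialgebraic surface, have variance of order $N^{1/3}$, and we identify the constant. We also find the mean number of Weyl points joining levels $k$ and $k+1$ on a three-sphere of parameters. At the edge it is proportional to $k$.

&nbsp;

A slowly varying external perturbation acts on a complex quantum system in two ways. It displaces the energy levels, and it rotates the eigenstates. Simons and Altshuler [1] found that the statistics of the displacements in the bulk of the spectrum depend only on the level spacing and on a generalized conductance $C_0$. Macêdo [2] carried this theory to the soft edge of the unitary ensembles. His density correlator is built from what is now called the extended Airy kernel, which governs the joint law of the edge levels at two values of the parameter [3-5].

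The rotation of the eigenstates gives rise to the Berry curvature [6], the non-dissipative counterpart of the conductance. Its integral over a closed surface of parameters is $2\pi$ times a Chern number, and its sources are the Weyl points at which two levels touch. For random matrices, Wilkinson and Austin [7] computed the bulk density of these points, and Walker and Wilkinson [8] proposed a scaling law for the variance of the Chern numbers. The distribution of the curvature at one point was studied in refs. [9,10], and that of the quantum metric at the edge in ref. [11].

Less is known about two points. The closest work is that of Gat and Wilkinson [12]. They showed that the bulk curvature correlator diverges as the inverse distance and related it to the Chern number variance, but they obtained its full shape by simulation. We know of no formula for it, in the bulk or at the edge. The difficulty is that it involves the eigenvectors of two different matrices, which do not appear in the Brownian motion of the levels.

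Here we ask whether the level correlations of ref. [2] nevertheless determine the curvature correlations. For Gaussian families in the Gaussian unitary ensemble (GUE) we prove that they do. The answer is Eq. (16b) for every matrix size and every pair of levels, and Eq. (18b) in the soft edge limit. We then treat Weyl points, in Eqs. (20) and (21), and the Chern numbers of the edge levels, in Eq. (22).

Let $A_1,\dots,A_d$ be independent $N\times N$ Hermitian matrices, $N\ge2$, with density proportional to $\exp(-\mathrm{tr}A^2/2)$, and put

$$H(x)=\sum_{i=1}^d x_iA_i. \tag{1}$$

The parameter $x$ runs over the unit sphere of $\mathbb R^d$, so that every $H(x)$ is a GUE matrix. Its levels are $\lambda_1\ge\dots\ge\lambda_N$. Their derivatives along a unit tangent vector have unit variance, and their spacing near the edge $2\sqrt N$ is of order $N^{-1/6}$. The edge conductance of ref. [2] is then $C_0=N^{1/3}$.

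Let $P_m$ be the projector on level $m$, and let $G_m=\sum_{l\ne m}P_l/(\lambda_m-\lambda_l)$. Differentiation in the direction of a Hermitian matrix $X$ gives

$$\partial_X\lambda_m=\mathrm{tr}\,P_mX,\qquad \partial_XP_m=G_mXP_m+P_mXG_m. \tag{2}$$

The Berry curvature is the two-form

$$\Omega_m(X,Y)=i\,\mathrm{tr}\,P_m[\partial_XP_m,\partial_YP_m]=i\,\mathrm{tr}\,(P_mXG_m^2Y-G_m^2XP_mY). \tag{3}$$

We write $\Omega_m(x;y,z)$ for its value at $H(x)$ on the directions $H(y),H(z)$. Our object is the average $\langle\Omega_m(x;y,z)\,\Omega_n(x';y',z')\rangle$.

Put $r=x\cdot x'$ and assume $0<|r|<1$. The case $r=0$ follows by continuity. Unprimed symbols will refer to level $m$ of $H=H(x)$, and primed symbols to level $n$ of $H'=H(x')$. The squared overlap of the two eigenvectors is $O=\mathrm{tr}\,PP'$.

We begin with the rules of calculation. Let $H_\mu$ be orthonormal real coordinates for the scalar product $\mathrm{tr}\,XY$, and set $Z_\mu=H_\mu-\partial_\mu$. The joint density $\mathcal P$ of $H,H'$ is a nondegenerate Gaussian, with $\partial_\mu\mathcal P=-(H_\mu-rH'_\mu)\mathcal P/(1-r^2)$. The symmetric bilinear pairing $(f,g)=\langle f(H)g(H')\rangle$ is therefore defined for all tempered distributions. Integration by parts gives

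$$(Z_\mu f,g)=r\,(f,\partial_\mu g),\qquad \partial_r(f,g)=\sum_\mu(\partial_\mu f,\partial_\mu g). \tag{4}$$

If $f$ and $g$ are square integrable for the GUE weight, or are derivatives of such functions, Mehler's formula reads

$$(f,g)=\sum_{p\ge0}r^p\langle f_p\,g_p\rangle. \tag{5}$$

Here $f_p$ is the component of degree $p$ in the Hermite expansion, and both factors on the right are evaluated at the same matrix. In particular, the pairing is positive semidefinite for $r\ge0$.

Forms are paired by summing over components, with $\mu<\nu$ for two-forms. A Hermitian matrix $v$ is identified with the one-form $\mathrm{tr}(v\,dH)$, so that $P_l=d\lambda_l$.

Degeneracies need one remark. Let $s$ be the smallest gap of $H$, which is a Lipschitz function. By Weyl's integration formula, the set $s<\epsilon$ has volume $O(\epsilon^3)$ in any ball, so $s^{-2}$ is locally integrable. Suppose that $f$ is locally Lipschitz where $s>0$, with $f=O(s^{-1})$ and $\nabla f=O(s^{-2})$ on bounded sets. Then its pointwise gradient is also its distributional gradient, because cutting $f$ off between $s=\epsilon$ and $s=2\epsilon$ produces an extra term with integral $O(\epsilon^{-2}\epsilon^3)$. By (2), the first three derivatives of $\lambda$ and the first derivatives of $G$ may thus be computed pointwise. Higher derivatives will be used only as distributions.

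We first reduce the correlator to a single function of $r$. Equation (3) shows that $\sum_\mu H_\mu\Omega_{\mu\nu}=0$. We claim that also $\sum_\mu\partial_\mu\Omega_{\mu\nu}=0$ as a distribution.

To see this, convolve the divergence with an isotropic Gaussian of any width. The result is a smooth matrix function obeying $v(UHU^\dagger)=Uv(H)U^\dagger$ for unitary $U$. It also obeys $v(H^T)=-v(H)^T$, because (3) is odd under transposition. At a diagonal $H$, the first property makes $v(H)$ diagonal and the second makes it zero. Hence $v=0$, which proves the claim.

Define

$$g=\sum_{\mu\nu}\langle\Omega_{\mu\nu}\Omega'_{\mu\nu}\rangle,\qquad h=\sum_{\mu\nu\sigma}\langle H'_\mu\Omega_{\mu\nu}\,H_\sigma\Omega'_{\sigma\nu}\rangle .$$

The two properties just established give

$$0=\sum_{\mu\nu\sigma}\int\Omega_{\mu\nu}\Omega'_{\sigma\nu}\,\partial_\mu(H_\sigma\mathcal P)\,dH\,dH'=g+\frac{rh}{1-r^2}.$$

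Let $\perp$ denote the component orthogonal to $x$ and $x'$. Up to terms containing $x$, which do not contribute to $\Omega$, we have $y\wedge z=y_\perp\wedge z_\perp+x'\wedge w$ with $w=w_\perp$. Likewise $y'\wedge z'=y'_\perp\wedge z'_\perp+x\wedge w'$, up to terms containing $x'$.

The matrices (1) belonging to perpendicular vectors are independent of $H,H'$. By Wick's theorem the correlator is therefore $gE+h\,w\cdot w'$, where $E=(y_\perp\wedge z_\perp)\cdot(y'_\perp\wedge z'_\perp)$. On the other hand, the Gram determinant $\Gamma=(x\wedge y\wedge z)\cdot(x'\wedge y'\wedge z')$ equals $rE-(1-r^2)\,w\cdot w'$. We conclude that

$$\langle\Omega_m(x;y,z)\,\Omega_n(x';y',z')\rangle=R_{mn}(r)\,\Gamma,\qquad R_{mn}=g/r. \tag{6}$$

The curvature is not closed at the Weyl points, but in $g$ it can be replaced by a form that is. Note that $g$ is the average of $\Omega(X,Y)\Omega'(X,Y)$ over $H,H'$ and two further independent GUE matrices $X,Y$. The average of $\mathrm{tr}(AXBY)\,\mathrm{tr}(A'XB'Y)$ over $X,Y$ is $\mathrm{tr}(AB')\,\mathrm{tr}(BA')$. Hence

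$$g=2\left\langle\mathrm{tr}(PP')\,\mathrm{tr}(G^2G'^2)-\mathrm{tr}(PG'^2)\,\mathrm{tr}(G^2P')\right\rangle .$$

This is $2(\omega,\omega')$, where

$$\omega=P\wedge G^2=\sum_{l\ne m}\frac{d\lambda_m\wedge d\lambda_l}{(\lambda_m-\lambda_l)^2}=-dG. \tag{7}$$

Here $dG$ is the exterior derivative of the one-form $G$. Since $G$ is square integrable, and $g$ vanishes at $r=0$, Eq. (5) yields

$$R_{mn}(r)=\frac2r(\omega,\omega')=2\sum_{p\ge1}r^{p-1}\langle\omega_p\cdot\omega'_p\rangle. \tag{8}$$

To evaluate (8), we write $\omega$ as an exterior derivative in two more ways and compare the results. Introduce the matrices of operators $D_{ij}=\partial/\partial H_{ji}$ and $Z=H-D$. The entries of each commute among themselves, and $[D_{ij},Z_{kl}]=\delta_{il}\delta_{jk}$. The first rule in (4) becomes $(Z_{ij}f,g)=r(f,D_{ij}g)$. Repeated matrix indices are summed from now on. By (2),

$$D\lambda=P,\qquad D_{ij}D_{kl}\lambda=G_{kj}P_{il}+P_{kj}G_{il}. \tag{9}$$

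Consider the one-forms

$$\alpha=D^2\lambda=\sum_{l\ne m}\frac{d\lambda_m+d\lambda_l}{\lambda_m-\lambda_l},\qquad \beta=ZD\lambda=\lambda\,d\lambda-\alpha. \tag{10}$$

They satisfy $d\beta=-d\alpha=2\omega$. Thus $(d\alpha,d\alpha')=(d\beta,d\beta')=2rR_{mn}$.

For a one-form $v$, put $\delta v=\sum_\mu Z_\mu v_\mu=\mathrm{tr}\,Zv$. The first rule in (4) gives

$$(\delta v,\delta v')=r(v,v')+r^2\sum_{\mu\nu}(\partial_\nu v_\mu,\partial_\mu v'_\nu).$$

Combining this with the second rule, we obtain the Gaussian form of the Weitzenböck identity,

$$r^2(dv,dv')=r\,\partial_r\big[r(v,v')\big]-(\delta v,\delta v'). \tag{11}$$

In our case $\delta\alpha=L_-\lambda$ and $\delta\beta=L_+\lambda$, with $L_-=\mathrm{tr}\,ZD^2$ and $L_+=\mathrm{tr}\,Z^2D$. These operators obey $(L_+f,g)=r(f,L_-g)$.

Write $I_\alpha=(\alpha,\alpha')$ and $I_\beta=(\beta,\beta')$. Moving the operators in $\beta$ across the pairing gives $I_\beta=(\lambda,Z_{kj}D_{ik}\beta'_{ji})$. Since $P'$ commutes with $H'$, there are two expressions for the last factor, $\beta'_{ji}=Z_{jl}D_{li}\lambda'=Z_{li}D_{jl}\lambda'$. We insert each in turn and move the $Z$'s to the left. Using $\mathrm{tr}\,P=\mathrm{tr}\,P'=1$, we find

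$$I_\beta=\big(\lambda,[\mathrm{tr}\,Z^2D^2+\mathrm{tr}\,Z\,\mathrm{tr}\,D]\lambda'\big)=r^2I_\alpha+r, \tag{12a}$$

$$I_\beta=\big(\lambda,[\mathcal K+N\,\mathrm{tr}\,ZD]\lambda'\big)=(\lambda,\mathcal K\lambda')+Nr\langle O\rangle. \tag{12b}$$

Here $\mathcal K=Z_{ij}Z_{kl}D_{jk}D_{li}$ is the matrix form of the cut-and-join operator [13].

We also need the commutator of $L_-$ and $L_+$. When $L_-L_+$ is normally ordered, the four single contractions give $2\mathcal K+2\,\mathrm{tr}\,Z^2D^2$. The two double contractions give $\mathrm{tr}\,Z\,\mathrm{tr}\,D+N\,\mathrm{tr}\,ZD$. The only contraction in $L_+L_-$ gives $\mathrm{tr}\,Z^2D^2$. Therefore

$$[L_-,L_+]=2\mathcal K+\mathrm{tr}\,Z^2D^2+\mathrm{tr}\,Z\,\mathrm{tr}\,D+N\,\mathrm{tr}\,ZD. \tag{13}$$

With (12), this implies

$$(\delta\beta,\delta\beta')-r^2(\delta\alpha,\delta\alpha')=r\big(\lambda,[L_-,L_+]\lambda'\big)=r(\lambda,\mathcal K\lambda')+2rI_\beta .$$

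Now take (11) for $\beta$ and subtract $r^2$ times (11) for $\alpha$. By (12a), the derivative terms combine into $r\,\partial_r(rI_\beta)-r^3\partial_r(I_\beta/r)=2rI_\beta$, which cancels the last term above. What remains is $2r^3(1-r^2)R_{mn}=-r(\lambda,\mathcal K\lambda')$. By (4) and (9),

$$R_{mn}=-\frac{(\lambda,\mathcal K\lambda')}{2r^2(1-r^2)}=-\frac{(D_{ij}D_{kl}\lambda,\,D_{jk}D_{li}\lambda')}{2(1-r^2)}=-\frac{2\langle\mathrm{Re}\,\mathrm{tr}\,PP'GG'\rangle}{1-r^2}. \tag{14}$$

By (12), we have $-(\lambda,\mathcal K\lambda')=r[N\langle O\rangle-1-rI_\alpha]$, so it remains to find $I_\alpha=(D_{ik}P_{kj},D_{jl}P'_{li})$. Put $Y=(H-rH')/(1-r^2)$ and $Y'=(H'-rH)/(1-r^2)$. Transferring both derivatives to the density $\mathcal P$ gives

$$I_\alpha=\langle\mathrm{tr}\,YPY'P'\rangle+\frac r{1-r^2}=\frac{\langle O\,(\lambda-r\lambda')(\lambda'-r\lambda)\rangle}{(1-r^2)^2}+\frac r{1-r^2}. \tag{15}$$

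The second equality holds because each $H$ in the trace stands next to $P$, and each $H'$ next to $P'$. Since $(\lambda-r\lambda')(\lambda'-r\lambda)=(1-r)^2\lambda\lambda'-r(\lambda-\lambda')^2$, we arrive at

$$2r(1-r^2)R_{mn}=\left\langle O\left[N-\frac{r\lambda\lambda'}{(1+r)^2}+\frac{r^2(\lambda-\lambda')^2}{(1-r^2)^2}\right]\right\rangle-\frac1{1-r^2}. \tag{16a}$$

The overlap can be eliminated as well. For any polynomial $\phi(u,v)$, the second rule in (4) gives $\partial_r\langle\phi(\lambda,\lambda')\rangle=\langle O\,\phi_{uv}(\lambda,\lambda')\rangle$. This link between covariances and overlaps is familiar from ref. [14]. We have thus proved the following statement.

*For the family (1), for every $N$ and every pair of levels $m,n$, the curvature correlator has the form (6), where for $0<|r|<1$*

$$\begin{aligned}2r(1-r^2)R_{mn}(r)={}&N\,\partial_r\langle\lambda\lambda'\rangle-\frac{r}{4(1+r)^2}\,\partial_r\langle\lambda^2\lambda'^2\rangle\\&-\frac{r^2}{12(1-r^2)^2}\,\partial_r\langle(\lambda-\lambda')^4\rangle-\frac1{1-r^2}.\end{aligned} \tag{16b}$$

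The right side contains no eigenvectors, and no levels other than the two being correlated. It is valid throughout the spectrum, including the bulk.

We now pass to the soft edge. Fix $m,n$ and put

$$\xi=N^{1/6}(\lambda-2\sqrt N),\qquad \xi'=N^{1/6}(\lambda'-2\sqrt N),\qquad r=\exp(-tN^{-1/3}).$$

In the notation of ref. [2], $t=\delta\hat u^2/2$. We use the known fact ([3]; Theorem 1 of [5]) that $(\xi,\xi')$ converges in law to $(a_m(0),a_n(t))$. Here $a_1>a_2>\dots$ are the points of the determinantal process whose kernel, at time difference $t$, is

$$K_t(X,Y)=\begin{cases}\displaystyle\int_0^\infty e^{-zt}\mathrm{Ai}(X+z)\mathrm{Ai}(Y+z)\,dz,&t\ge0,\\[2mm]\displaystyle-\int_{-\infty}^0e^{-zt}\mathrm{Ai}(X+z)\mathrm{Ai}(Y+z)\,dz,&t<0.\end{cases} \tag{17}$$

The universal correlator of ref. [2] is $-K_tK_{-t}$.

All moments of $\xi$ are bounded uniformly in $N$, as the following tail estimates show. For $0<y\le N^{2/3}$, the probability of $\xi>y$ is $O(e^{-cy^{3/2}})$ by ref. [15]. The number of levels above $2\sqrt N-yN^{-1/6}$ is a sum of independent Bernoulli variables [16], and its mean differs from the semicircle value by $O(1)$, uniformly in $y$ [17]. Chernoff's inequality then gives the same bound for $\xi<-y$. Larger $y$ are covered by monotonicity and by Gaussian concentration of $\|H\|$.

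It follows that the joint moments of $\xi,\xi'$ converge. By (5), they are analytic and uniformly bounded in the half-plane $\mathrm{Re}\,t>0$. Vitali's theorem shows that their derivatives converge locally uniformly. Hence so does

$$r\langle O\,\phi_{uv}(\xi,\xi')\rangle=-\partial_t\langle\phi(\xi,\xi')\rangle$$

for every polynomial $\phi$.

The square bracket in (16a), divided by $N^{1/3}$, is a polynomial in $\xi,\xi'$. Its coefficients tend to those of

$$\frac{t^2}4-\frac{\xi+\xi'}2+\frac{(\xi-\xi')^2}{4t^2}.$$

Also $N^{1/3}(1-r^2)\to2t$. With $\Delta=a_n(t)-a_m(0)$, define

$$M_2=\langle\Delta^2\rangle,\qquad M_3=\big\langle\Delta^2\,[a_m(0)+a_n(t)]\big\rangle,\qquad M_4=\langle\Delta^4\rangle. \tag{18a}$$

Then $\langle O\rangle$, $\langle O(\xi+\xi')\rangle$ and $\langle O(\xi-\xi')^2\rangle$ tend to $\dot M_2/2$, $\dot M_3/2$ and $\dot M_4/12$, where the dot denotes $d/dt$. Substitution in (16a) gives the edge limit.

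*For fixed $m,n$, as $N\to\infty$, the rescaled correlator $C_0^{-2}R_{mn}$ converges, locally uniformly in $t>0$, to*

$$\hat R_{mn}(t)=\frac{t\,\dot M_2}{32}-\frac{\dot M_3}{16\,t}+\frac{\dot M_4}{192\,t^3}-\frac1{8t^2}. \tag{18b}$$

Equations (16b) and (18b) are our main results. The curvature correlations at the edge are fixed by the kernel (17), and $C_0$ is the only scale that enters.

The case $N=2$ provides a check. There the curvature is the field of a Dirac monopole, and a direct calculation gives

$$R_{11}=\frac1{\pi r}\frac d{dr}\frac{\arcsin r}r=\frac1\pi\Big(\frac13+\frac{3r^2}{10}+\dots\Big).$$

Expanding (16b) gives the same two coefficients.

We turn to the points where levels touch. Let $p_k(s)$ be the probability density of the gap $s_k=\lambda_k-\lambda_{k+1}$. We claim that for all $N$, all $k<N$ and all $s>0$,

$$p_k(s)\le\kappa_ks^2,\qquad \kappa_k:=\lim_{s\to0}\frac{p_k(s)}{s^2}=\frac14\langle\lambda_1+\dots+\lambda_k\rangle. \tag{19}$$

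For the inequality, fix the midpoint $u$ of the two levels and all the other levels $\lambda_j$. The joint density then depends on the gap through $s^2e^{-s^2/4}\prod_j[(\lambda_j-u)^2-s^2/4]_+^2$. Hence $p_k(s)/s^2$ is nonincreasing.

For the value of $\kappa_k$, write the joint density of the levels on the chamber $\lambda_1>\dots>\lambda_N$ as $V^2W$. Here $V$ is the Vandermonde product and $W\propto\exp(-\sum_j\lambda_j^2/2)$. Put $U=\sum_{j\le k}\partial V/\partial\lambda_j$. Both $U$ and $V$ are homogeneous harmonic polynomials, and their degrees differ by one. Green's identity for the operator $\nabla^2-\sum_j\lambda_j\partial_j$ therefore gives

$$\int UV\,W=\int_{\rm walls}U\,(\partial_\perp V)\,W,$$

where $\partial_\perp$ is the inward normal derivative.

Integration by parts shows that the left side is $\langle\lambda_1+\dots+\lambda_k\rangle/2$. On each wall the gradient of $V$ is normal. So $U$ vanishes on every wall except $s_k=0$, where it equals $\partial_\perp V/\sqrt2$. The distance to that wall is $s_k/\sqrt2$, and hence the integral of $(\partial_\perp V)^2W$ over it is $2\sqrt2\,\kappa_k$. The right side is thus $2\kappa_k$, which proves (19).

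In edge units the coefficient $\kappa_k$ tends to $k/2$. Perret and Schehr [18] obtained the case $k=1$ of this limit from Painlevé II.

Now take $d=4$, so that $x$ runs over $S^3$. The matrices whose only degeneracy is $s_k=0$ form a manifold of codimension three. Further degeneracies have higher codimension. By Sard's theorem, the family (1) almost surely meets these manifolds transversally, in finitely many Weyl points, and avoids the other degeneracies.

By the Kac-Rice formula [19], the mean density of intersections is the integral of the GUE density over the manifold, times the mean absolute Jacobian in the normal directions. The first factor is

$$\lim_{\epsilon\to0}\frac{\mathrm{Prob}(s_k<\sqrt2\,\epsilon)}{4\pi\epsilon^3/3}=\frac{\kappa_k}{\sqrt2\,\pi}.$$

The three tangential derivatives of $H(x)$ are GUE matrices independent of each other and of $H(x)$. The second factor is therefore the mean absolute determinant of a standard real Gaussian $3\times3$ matrix, which is $2\sqrt{2/\pi}$. The volume of $S^3$ is $2\pi^2$, and we obtain the following count.

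*The mean number $\mathcal N_k$ of Weyl points on $S^3$ joining levels $k$ and $k+1$ is, for every $N$,*

$$\mathcal N_k=\sqrt\pi\,\langle\lambda_1+\dots+\lambda_k\rangle. \tag{20}$$

*For fixed $k$ and $N\to\infty$, their density is asymptotic to $k\,(C_0/\pi)^{3/2}$.*

To integrate (6) over parameters we need absolute convergence. Over a fixed compact semialgebraic manifold of parameters, the integral of $|\Omega_m|$ is at most a constant times the volume of the graph of $P_m$. These graphs form a bounded semialgebraic family, indexed by the $A_i$. Their volumes are therefore bounded independently of the $A_i$ ([20], Chapter 5), and Fubini's theorem applies.

Give each Weyl point $x_j$ of level $m$ on $S^3$ its charge $q_j=\pm1$, the Chern number of a small sphere around it. For smooth $f$, Stokes' theorem gives $Q_m(f):=\sum_jq_jf(x_j)=-(2\pi)^{-1}\int df\wedge\Omega_m$. Applying the Hodge star of $\mathbb R^4$ to the trivectors in $\Gamma$, we find the exact charge correlations

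$$\langle Q_m(f_1)Q_n(f_2)\rangle=\frac1{4\pi^2}\int_{S^3}\!\int_{S^3}R_{mn}(x\cdot x')\,\nabla f_1(x)\cdot\nabla f_2(x')\,dx\,dx'. \tag{21}$$

Our last application concerns Chern numbers. Let $\Sigma$ be a fixed smooth closed oriented semialgebraic surface of area $|\Sigma|$, embedded in the unit sphere of $\mathbb R^d$. Examples are a round two-sphere and a torus embedded by trigonometric polynomials. Almost surely there is no degeneracy on $\Sigma$, so the integers $\nu_m=(2\pi)^{-1}\int_\Sigma\Omega_m$ are defined. They have mean zero, because transposing the $A_i$ reverses their signs.

*For such a surface and fixed $m,n$,*

$$\lim_{N\to\infty}\frac{\langle\nu_m\nu_n\rangle}{C_0}=\frac{|\Sigma|}{2\pi}\int_0^\infty\hat R_{mn}(t)\,dt. \tag{22}$$

*The integral converges absolutely, and it is strictly positive when $m=n$.*

In the proof, $\lesssim$ denotes an inequality up to a constant independent of $N$ and $r$. By (19), $\kappa_k\lesssim k\sqrt N$ and $\langle s_k^{-q}\rangle\lesssim\kappa_k^{q/3}$ for $0<q<3$, uniformly in $k$. Writing $\lambda_m-\lambda_l$ as a sum of gaps and using convexity, we get

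$$\langle|\lambda_m-\lambda_l|^{-q}\rangle\lesssim|l-m|^{-q}\max(l,m)^{q/3}N^{q/6}.$$

Summation over $l$ gives

$$\Big\langle\sum_{l\ne m}|\lambda_m-\lambda_l|^{-q}\Big\rangle\lesssim N^{q/6},\qquad \tfrac32<q<3. \tag{23}$$

We next show that, with $\tau=N^{1/3}(1-|r|)$,

$$|R_{mn}(r)|\lesssim N^{2/3}\min(\tau^{-3},\tau^{-3/4}). \tag{24}$$

By (8) and the Cauchy-Schwarz inequality, it is enough to take $m=n$ and $r>0$. In that case $R_{mm}$ is nonnegative and nondecreasing in $r$.

For the first bound, apply Cauchy-Schwarz to the middle expression in (14), and then use (4) twice. This gives

$$R_{mm}\le\frac{\partial_r^2(\lambda,\lambda)}{2(1-r^2)}\le\frac{\mathrm{Var}\,\lambda}{(1-r)^3}\lesssim N^{2/3}\tau^{-3}.$$

The second step uses (5) and $\binom p2r^{p-2}(1-r)^2\le1$.

For the second bound, put $\eta=(1-r)^{1/2}$ and define

$$\varphi(u)=\mathrm{sgn}(u)\,(|u|^{-1}-\eta^{-1})_+,\qquad v=\sum_{l\ne m}\varphi(\lambda_m-\lambda_l)\,d\lambda_l .$$

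Our remark on degeneracies applies to $v$. Hence $\omega=-dv+\tilde\omega$, where $\tilde\omega$ consists of the terms of (7) with $|\lambda_m-\lambda_l|\ge\eta$. Equation (23) with $q=5/2$ gives

$$\langle|v|^2\rangle\lesssim\eta^{1/2}N^{5/12},\qquad \langle|\tilde\omega|^2\rangle\lesssim\eta^{-3/2}N^{5/12}.$$

By (4) and (5), $(dv,dv)\le2\,\partial_r(v,v)\le2\langle|v|^2\rangle/(1-r)$. Consequently

$$(\omega,\omega)\lesssim N^{5/12}(1-r)^{-3/4}. \tag{25}$$

With (8), this is the second bound for $r\ge1/2$. Monotonicity extends it to smaller $r$, and (24) is proved.

The surface may contain antipodal points, and we must show that they do not contribute. Let $r<0$, with $\tau$ in a compact subset of $(0,\infty)$. Write $H'=rH+(1-r^2)^{1/2}X$, where $X$ is a GUE matrix independent of $H$. Then

$$(\lambda'-r\lambda)^2O=(1-r^2)\,\mathrm{tr}\,PXP'X\le(1-r^2)\,\mathrm{tr}\,PX^2 .$$

Both $\lambda$ and $\lambda'$ exceed $\sqrt N$ with probability tending to one, and $\langle\mathrm{tr}\,PX^2\rangle=N$. Hence $\langle O\rangle\le1-r^2+o(1)\to0$. In (14) we use $|\mathrm{tr}\,PP'GG'|\le O^{1/2}\|G\|\,\|G'\|$. Hölder's inequality with exponents $5,5/2,5/2$, together with (23), gives

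$$|R_{mn}|\lesssim\frac{N^{1/3}\langle O\rangle^{1/5}}{1-r^2}=o(N^{2/3}).$$

We can now take the limit in

$$\langle\nu_m\nu_n\rangle=\frac1{4\pi^2}\int_\Sigma\!\int_\Sigma R_{mn}(x\cdot x')\,\Gamma\,dx\,dx'.$$

Here $\Gamma$ is formed from oriented orthonormal frames, so $|\Gamma|\le1$, and $\Gamma\to1$ as $x'\to x$. We have $1\mp r=|x\mp x'|^2/2$, and any ball of radius $b$ meets $\Sigma$ in an area $O(b^2)$.

By (24), the pairs with $\tau\notin[1/T,T]$ contribute $O(N^{1/3}T^{-1/4})$. Among the remaining pairs, those with $r<0$ contribute $o(N^{1/3})$. For those with $r>0$, the limit (18b) holds uniformly, and the area element around $x$ is asymptotic to $2\pi N^{-1/3}dt$. Letting $N\to\infty$ and then $T\to\infty$ proves (22).

It remains to prove positivity. Take the test form $\chi=d\lambda_m\wedge d\lambda_{m+1}$, for which $|\chi|=1$. Since $|\nabla P_l|^2=2\,\mathrm{tr}\,G_l^2$, Eq. (23) gives

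$$\sum_pp\,\langle|\chi_p|^2\rangle=\langle|\nabla\chi|^2\rangle\lesssim N^{1/3}.$$

Taking $r=1-1/L$ in (25) bounds $\sum_{p\le L}\langle|\omega_p|^2\rangle$ by a constant times $N^{5/12}L^{3/4}$, for $L\ge2$. Dyadic summation then gives

$$\sum_{p>L}p^{-1}\langle|\omega_p|^2\rangle\lesssim N^{5/12}L^{-1/4}.$$

Since $\omega$ is integrable and $\chi$ is bounded, we may let $r\to1$ in (5). This yields

$$\sum_p\langle\omega_p\cdot\chi_p\rangle=\langle\omega\cdot\chi\rangle=\langle s_m^{-2}\rangle\ge\langle s_m\rangle^{-2}\gtrsim N^{1/3}.$$

For $L=\ell N^{1/3}$, Cauchy-Schwarz shows that the terms with $p>L$ contribute $O(\ell^{-1/8}N^{1/3})$. Choose a large fixed $\ell$. The terms with $p\le L$ then carry at least half of the sum, so $\sum_{p\le L}\langle|\omega_p|^2\rangle\gtrsim N^{2/3}$. By (8), $\hat R_{mm}(t)\gtrsim e^{-\ell t}$, which completes the proof.

The bound (24) also allows a comparison of (18b) with a known result at the edge. By (5) and polarization, each $M_j$ is a difference of bounded completely monotone functions, so $t\dot M_j\to0$ as $t\to\infty$. Multiplying (18b) by $t^2$ and using $\hat R_{mn}=O(t^{-3})$, we obtain $\dot M_2\sim4/t^3$. For $m=n=1$ this agrees, coefficient included, with the $t^{-2}$ decay of the covariance of the Airy process [21].

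In conclusion, the two-point function of the Berry curvature in a Gaussian GUE family is determined by the parametric statistics of the two levels concerned. At the soft edge it is given by three moments of the process with kernel (17), in the units introduced in ref. [2]. The same conductance $C_0$ sets the variance of the Chern numbers and the density $k(C_0/\pi)^{3/2}$ of Weyl points in the $k$-th gap. Our proofs use the Gaussian weight throughout. We expect the edge limits to hold also for the Laguerre ensemble considered in ref. [2], but we have not proved this.
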